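# Approximating Connected Dominating Sets Below ln n − ln ln n

Claude

*Autonomous unpublished manuscript*

**Abstract**

A connected dominating set of a graph is a set of vertices that induces a connected subgraph and contains a neighbor of every other vertex. Guha and Khuller approximated the smallest such set within a factor of $\ln\Delta+3$, where $\Delta$ is the maximum degree. On graphs with $n$ vertices this factor can be as large as $\ln n+O(1)$. Even without the connectivity requirement, the best guarantee known to us in terms of $n$ is Slavík's $\ln n-\ln\ln n+O(1)$.

We give a randomized polynomial time algorithm with approximation factor $\ln n-1.001\ln\ln n+O(1)$ on all unweighted connected graphs. When $\Delta\ge n/(\ln n)^{6/5}$, its factor is also at most $\ln\Delta-0.001\ln\ln\Delta+O(1)$. Both bounds hold against the smallest dominating set, connected or not. We obtain the factor $\ln n-1.001\ln\ln n+O(1)$ for unweighted set cover on $n$ elements as well. The additive constants are very large, so the improvement is asymptotic.

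## 1 Introduction

In the *connected dominating set problem* we are given a connected unweighted graph $G$. We seek a smallest set $D$ of vertices such that $G[D]$ is connected and every vertex lies in $D$ or has a neighbor in $D$. We write $\gamma_c$ for the size of such a set, and $\gamma\le\gamma_c$ for the size of a smallest dominating set.

Guha and Khuller [10] gave two greedy algorithms. They return sets of size at most $2(1+H(\Delta))\gamma$ and $(\ln\Delta+3)\gamma_c$ respectively, where $H$ is the harmonic function. Ruan et al. [13] lowered the second factor to $\ln\Delta+2$. Du et al. [7] obtained $(1+\epsilon)(1+\ln(\Delta-1))$ for every fixed $\epsilon>0$. See [15] for a recent account, which includes the weighted problem.

The leading term is governed by set cover, which is NP-hard to approximate within $(1-\epsilon)\ln n$ [9, 6]. Corresponding lower bounds for connected domination appear in [10, 4]. The question is therefore the second order term. Slavík [14] proved that the greedy set cover algorithm has ratio $\ln n-\ln\ln n+\Theta(1)$. Algorithms that combine greedy choices with exhaustive search [5], when restricted to polynomial time, reach the same two terms. The improvements for sets of bounded size surveyed in [11] save an additive constant over the harmonic bound. We know of no earlier polynomial time algorithm, for set cover or for either domination problem, in which the coefficient of $\ln\ln n$ exceeds one.

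### 1.1 Our Results

We describe two algorithms. Algorithm I is a simple sampling procedure. It finds a connected dominating set of size at most $(\ln(n/\gamma)+6)\gamma$, which is good enough when $\gamma$ is large.

Algorithm II treats the graphs with $\gamma\le(\ln n)^{5/4}$, and on these it saves a further term of order $\ln\ln n$. The better of the two outputs has size at most
$$(\ln n-1.001\ln\ln n+O(1))\cdot\gamma$$
with high probability (Theorem 3.1).

In terms of $\Delta$, the factor is $\ln\Delta-0.001\ln\ln\Delta+O(1)$ if $\gamma\le(\ln n)^{5/4}$ or $\Delta\ge n/(\ln n)^{6/5}$. For other graphs we do not claim to improve the dependence on $\Delta$ in [13, 7]. We have not tried to optimize the constant $0.001$.

Most of the work goes into a set cover algorithm for instances with a small optimum. It rests on a dichotomy.

- If many sets of an optimal cover resemble members of a short list, we can guess which members they resemble. This lets us cover faster than the greedy rate.
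- Otherwise we find a fractional cover in which many elements of a random set say little about its other elements. We round it in a way that preserves this property. The last uncovered elements can then be covered by sets that hold far more than an average share of them.

Several ideas are adapted from earlier work. Counting components through a random order appears in Alon's work on connected domination [1]. The use of a few guesses to make a fractional solution more nearly integral is related to correlation rounding [3]. Our martingale reweighting is in the spirit of Eldan's stochastic localization [8]. The planting argument is suggested by the spread lemma [2] and its proof in [12]. None of the results of these papers is needed in our proofs.

### 1.2 Preliminaries

We write $N[v]$ for the closed neighborhood of $v$. Let $y\ge0$ be a vector indexed by sets. Then $|y|$ is its total mass and $y(e)$ is the mass of the sets containing the element $e$. We say that $y$ *covers* $e$ if $y(e)\ge1$.

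**Lemma 1.1** *In a connected graph, a dominating set with $k$ components can be made connected by adding at most $2(k-1)$ vertices.*

*Proof:* Assign each vertex to a component that dominates it, and each vertex of the set to its own component. If $k>1$, the ends of some edge are assigned to different components. Adding both ends merges these components and creates no new one. □

The *greedy algorithm* repeatedly takes a set containing the most uncovered elements.

**Lemma 1.2** *Suppose that $u$ elements are uncovered and that $y$ covers all but $u_0$ of them. For every $a\ge1$, the greedy algorithm finishes with at most $|y|\ln a+1+u_0+u/a$ sets.*

*Proof:* We may assume $|y|\ge1$, since otherwise $u_0=u$. While $u'$ elements remain, some set contains at least $(u'-u_0)/|y|$ of them. So at most $u_0+u(1-1/|y|)^j$ remain after $j$ steps. Take $j=\lceil|y|\ln a\rceil$ and allow one set for each remaining element. □

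We also use a standard tail bound. If $Y$ is a nonnegative linear combination of independent Poisson variables, then for $a>0$,
$$\Pr[Y\le \mathbb EY-a]\le\exp\bigl(-a^2/(2\operatorname{Var}Y)\bigr).\tag{1}$$
This follows from the exponential moment method and the inequality $\exp(-z)\le1-z+z^2/2$ for $z\ge0$.

### 1.3 Applications

Guha and Khuller [10] show that a factor $\alpha$ for connected domination gives a factor $2\alpha$ for the traveling tourist problem. That problem asks for a shortest walk passing within one edge of every vertex. Theorem 3.1 therefore gives the factor $2\ln n-2.002\ln\ln n+O(1)$ for its unweighted version. The consequence for set cover is Corollary 4.9.

## 2 Algorithm I

Let $x$ minimize $\sum_v x_v$ subject to $x\ge0$ and $\sum_{u\in N[v]}x_u\ge1$ for all $v$. Its value is at most $\gamma$. Give each vertex $v$ an independent exponential clock of rate $x_v$, and let $D_\tau$ be the set of vertices whose clocks ring by time $\tau$. A vertex is *white* if $D_\tau$ does not dominate it.

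**Lemma 2.1** *The mean and the variance of $|D_\tau|$ are at most $\tau\gamma$. Each vertex is white with probability at most $\exp(-\tau)$. The expected number of components of $G[D_\tau]$ is at most $\gamma$.*

*Proof:* Vertices enter $D_\tau$ independently, with probabilities $1-\exp(-\tau x_v)$. This gives the first two claims. The earliest vertex $v$ of a component is also the earliest vertex of $N[v]$. For a given $v$ the latter event has probability $x_v/\sum_{u\in N[v]}x_u\le x_v$. □

For each $K=1,\dots,n$, the algorithm takes $D_\tau$ with $\tau=\ln(n/K)$, adds all white vertices, and applies Lemma 1.1. It repeats this polynomially many times and keeps the smallest result.

**Theorem 2.2** *With probability at least $1-2^{-n}$, Algorithm I returns a connected dominating set of size at most $(\ln(n/\gamma)+6)\gamma\le(\ln(\Delta+1)+6)\gamma$.*

*Proof:* Take $K=\gamma$. In expectation there are at most $\gamma$ white vertices, and at most $2\gamma$ components once they are added. The expected final size is thus at most $(\tau+5)\gamma$. By Markov's inequality, one trial gives size at most $(\tau+6)\gamma$ with probability at least $1/(\tau+6)$. Finally, $n\le(\Delta+1)\gamma$. □

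## 3 Algorithm II

When $\gamma$ is small, a short initial sample is likely to dominate every vertex of an optimal dominating set. After that we need only choose vertices adjacent to the sample, and these create no new components.

We run the following steps for each integer $1\le K\le(\ln n)^{5/4}$, polynomially many times. A trial is abandoned if Step 2 cannot be carried out.

**Step 1.** Sample $D_\tau$ with $\tau=\ln(8K)$.

**Step 2.** If there are at most $n/K$ white vertices, cover them by closed neighborhoods of non-white vertices. Use the algorithm of Theorem 4.1 below, with $\lceil n/K\rceil$ as the bound on the number of elements.

**Step 3.** Add the chosen vertices to $D_\tau$ and apply Lemma 1.1.

We return the smallest set found, either here or by Algorithm I.

**Theorem 3.1** *Let $G$ be a connected unweighted graph with $n\ge3$ vertices. The algorithm runs in polynomial time. With probability at least $1-2^{-n}$, it returns a connected dominating set $D$ with the following properties.*

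*(a) If $\gamma\le(\ln n)^{5/4}$, then $|D|\le\bigl(\ln\frac{n}{\max\{\gamma,\ln n\}}-0.001\ln\ln n+O(1)\bigr)\gamma$.*

*(b) In every case, $|D|\le(\ln n-1.001\ln\ln n+O(1))\gamma$.*

*(c) If $\gamma\le(\ln n)^{5/4}$ or $\Delta\ge n/(\ln n)^{6/5}$, then $|D|\le(\ln\Delta-0.001\ln\ln\Delta+O(1))\gamma$.*

*Proof:* We may assume that $n$ is large. For (a), take $K=\gamma$ and fix a smallest dominating set. By Lemma 2.1 and the inequalities of Markov and Chebyshev, each of the following fails with probability at most $1/8$:

- no vertex of the fixed dominating set is white;
- at most $n/K$ vertices are white;
- $G[D_\tau]$ has at most $8K$ components;
- $|D_\tau|\le K\ln(8K)+8K$.

Suppose that all four hold. The instance in Step 2 has a cover by $K$ sets, and $K\le(\ln\lceil n/K\rceil)^{1.3}$. By Theorem 4.1, the expected number of vertices chosen there is at most
$$K\Bigl(\ln\frac{n/K}{\max\{K,\ln n\}}-0.001\ln\ln n+O(1)\Bigr).$$
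These vertices are dominated by $D_\tau$, so Lemma 1.1 adds at most $16K$ more. The sum is the bound in (a), in expectation. Markov's inequality and repetition give it with high probability, at the price of another additive $K$.

If $\gamma\le(\ln n)^{5/4}$, then (b) and (c) follow from (a) and $n/\gamma\le\Delta+1$. Otherwise they follow from Theorem 2.2, since $\ln(n/\gamma)\le\ln n-\frac54\ln\ln n$. □

## 4 Set Covers of Small Size

**Theorem 4.1** *There is a randomized algorithm that takes an unweighted set cover instance with at most $n$ elements and a positive integer $K\le(\ln n)^{1.3}$, and returns a cover in time polynomial in $n$ and the number of sets. If the instance has a cover by $K$ sets, the expected size of the output is at most*
$$K\Bigl(\ln\frac{n}{\max\{K,\ln n\}}-0.001\ln\ln n+O(1)\Bigr).$$

Put $t=\ln n$. Throughout this section $n$ exceeds a suitable absolute constant, since otherwise the greedy algorithm suffices. In the analysis we assume that a cover by $K$ sets exists.

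Suppose first that $K\le t/(6\ln t)$. After $j$ greedy steps, at most $n\exp(-j/K-j/(2K^2))$ elements remain. So the greedy algorithm uses at most $Kt-t/3+1\le K(t-2\ln t+1)$ sets, as required.

From now on, $t/(6\ln t)\le K\le t^{1.3}$. Our parameters are
$$w=\lceil t^{1/990}\rceil,\qquad d=w/\ln w,$$
$$\zeta=w^{-2},\quad \varepsilon=w^{-7},\quad B=w^{12},\quad \beta=w^{-77},\quad s=w^{156},$$
$$\Lambda=w^{157},\quad \eta=w^{-317},\quad \theta=w^{-320},\quad \omega=\theta^3/24.$$
Note that $d\ln d\le w$. We will find a cover of expected size at most
$$K\bigl(\ln(n/K)-\ln d+O(1)\bigr).\tag{2}$$
This implies the theorem, because $1/990>0.001$ and $\ln K\ge\ln t-O(\ln\ln t)$. The algorithm has three phases.

### 4.1 Finding an Unpredictable Fractional Cover

Let $U$ be the set of uncovered elements. We intersect every set with $U$, and we allow the empty set. Give each $e\in U$ the weight $W_e=K/|U|$, and write $W(Y)=\sum_{e\in Y}W_e$. Two sets $S,S'$ are *close* if $W(S\cap S')\ge\theta$. Put
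$$b=\lceil\theta K\rceil\le2\theta K,\qquad J=\lceil K^{w+1}/\theta^2\rceil .$$
Since $b\ln(JK)=O(\theta Kw\ln t)=o(t)$, we have $(JK)^b\le n$.

The first phase repeats the following round while $|U|>\sqrt n$.

**Step 1.** If some set has weight greater than $1+\omega$, take it and end the round.

**Step 2.** Start with the zero vector $z$, indexed by sets. Call $S$ *popular* if the sets close to $S$ have total $z$-mass at least 1. For $j=1,\dots,J$, look for a fractional cover $x^j$ of $U$ that has mass $K$ and puts mass at most $b$ on the currently popular sets. Add the part of $x^j$ on the other sets to $z$. If all $J$ linear programs are feasible, put $x=\frac1J\sum_jx^j$ and go to the second phase.

**Step 3.** If one of the programs is infeasible, draw sets $C_1,\dots,C_b$ independently from $z/|z|$. By linear programming, look for probability distributions $y^1,\dots,y^K$ on the sets, and numbers $0\le a_j(e)\le y^j(e)$, such that
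$$\sum_{j\le K}a_j(e)=1\quad(e\in U),\qquad \sum_{j\le b}\sum_{e\in C_j}W_ea_j(e)\ge b\theta/2.\tag{3}$$
Try up to $n^2$ draws. On success, take the $K$ sets given by Lemma 4.2 and end the round. If all draws fail, or if $z=0$, finish greedily.

**Lemma 4.2** *Step 3 fails with probability at most $\exp(-n)$. From a solution of (3) we can find $K$ sets that leave at most $|U|\exp(-1-\omega)$ elements uncovered.*

*Proof:* Let $S_1,\dots,S_K$ be a cover. The program in Step 2 was infeasible, so we may assume that $S_1,\dots,S_b$ are popular. As $|z|\le JK$, with probability at least $(JK)^{-b}\ge1/n$ every $C_j$ is close to $S_j$.

Suppose that this happens. Partition $U$ into parts $P_j\subseteq S_j$. Step 1 did not apply, so $\sum_jW(S_j\setminus P_j)\le\omega K\le b\theta/2$. Hence $\sum_{j\le b}W(P_j\cap C_j)\ge b\theta/2$. We can thus satisfy (3) by concentrating $y^j$ on $S_j$ and letting $a_j$ be the indicator of $P_j$. This proves the first claim.

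Now take any solution of (3), and let $Q_e=\sum_ja_j(e)^2\le1$. Since $W(C_j)\le2$, the Cauchy–Schwarz inequality gives
$$\sum_eW_eQ_e\ge\frac{(b\theta/2)^2}{2b}\ge\frac{\theta^3K}8=3\omega K.$$
Draw one set from each $y^j$, independently. An element $e$ is missed with probability at most
$$\prod_j(1-a_j(e))\le\exp(-1-Q_e/2)\le\exp(-1)(1-Q_e/3).$$
The expected number of missed elements is therefore at most $|U|\exp(-1)(1-\omega)$. The method of conditional expectations finds a choice that is at least as good. □

Every completed round lowers $\ln|U|$ by at least $(1+\omega)/K$ for each set it takes. If $|U|$ falls to $\sqrt n$ or below, we have taken at most $Kt/(2+2\omega)+K$ sets. We then finish greedily. By Lemma 1.2 the total is at most $K(\ln(n/K)-t\omega/4+3)$. This satisfies (2), because $t\omega=\Omega(t^{1/33})$.

It remains to treat the case in which Step 2 produces $x$. At that point $|U|>\sqrt n$, and we have taken at most $K\ln(n/|U|)$ sets. We keep $U$ fixed from now on.

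We first normalize $x$. The mass that $x^j$ placed on sets that were popular at the time is moved to separate copies of those sets, called *exempt*. Next we arrange that $x(e)=1$ for every $e$, by deleting $e$ from some of its sets. This requires splitting at most one set into two copies for each element. Sets of mass zero are discarded. Taking a copy always means taking the original set. We now have
$$|x|=K,\qquad x(e)=1,\qquad W(S)\le1+\theta,\qquad \sum_Sx_SW(S)=K.\tag{4}$$

Let $A=(e_1,\dots,e_i)$ be a tuple of elements, with repetitions allowed. We write $W^A=\prod_jW_{e_j}$, and $x(A)$ for the mass of the sets containing all entries of $A$. The tuple obtained by appending $f$ is $(A,f)$. Put $\rho_{ef}=x(e,f)$, so that $\rho_{ee}=1$.

The ratio $x(A,f)/x(A)$ is the probability that a random set containing $A$ also contains $f$. The next lemma says that this ratio is usually small, even when $A$ and $f$ are drawn from the same set.

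**Lemma 4.3** *For $1\le i<w$, summing over all $f$ and all $i$-tuples $A$ with $x(A)>0$,*
$$\sum_{A,f}W^AW_f\,\frac{x(A,f)^2}{x(A)}\le32\,\theta K.$$

*Proof:* For $A\subseteq S\cap S'$, put $\pi(S,S',A)=x_Sx_{S'}W^A/x(A)$. The sum in the lemma equals $\sum\pi(S,S',A)\,W(S\cap S')$. The marginal of $\pi$ at $S$ is $x_SW(S)^i\le2x_S$, and the same holds at $S'$. So the pairs that are not close contribute at most $2\theta K$.

We bound the $\pi$-mass of the other triples in three parts.

- The triples containing an exempt set have mass at most $4b\le8\theta K$.
- The triples with $x(A)<\theta K^{-w}$ have mass at most $\theta K^{-w}\sum_AW^A\le\theta$.
- In the remaining triples, $S$ and $S'$ are close and neither is exempt. When a set received such mass from $x^j$, the earlier such mass close to it was less than 1. Deleting elements does not make sets close. Hence the sum of $x_Sx_{S'}$ over these pairs is at most $(2JK+JK^2)/J^2\le3K^2/J$. These triples have mass at most $2(K^w/\theta)(3K^2/J)\le6\theta K$.

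Since $W(S\cap S')\le2$, the three parts contribute at most $30\theta K$. □

### 4.2 Sampling with Corrections

Let $\tau=\ln(|U|/(Kd))$, so that $t/3\le\tau\le t$. If we sampled each set $S$ with Poisson intensity $\tau x_S$, the expected cost would be at most $K\tau$, and $dK$ elements would remain in expectation. We would like to cover these with $O(K)$ more sets. However, the remaining elements may gather in a few clumps, and Lemma 4.3 then says nothing about them. We therefore sample gradually, and after each choice we correct the intensities still to be used.

We keep a *planned intensity* $x_S(\sigma+\delta_S)$ for each set, starting with $\sigma=\tau$ and $\delta_S=0$. Put $p_e=0$ if $e$ lies in a set that has been sampled in this phase. Otherwise put
$$p_e=\exp\Bigl(-\sigma-\sum_{S\ni e}x_S\delta_S\Bigr).$$
Initially $p_e=dW_e$. Each step decreases $\sigma$ by $h$, where $h\in[t^{-10}/2,\,t^{-10}]$ is chosen to divide $\tau-2s$. The phase ends when $\sigma=2s$.

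The weights $W_e$ now change with time. Every element is initially *live*, and may later become *frozen*. A frozen element keeps its weight forever, even if it is covered. Let $V_e=W_e$ for live $e$, and $V_e=0$ for frozen $e$. Before each step, and after the last one, we apply the following rules in order.

**Rule 1.** While some set $S$ has $V(S)>2$, take $S$ and freeze its live elements.

**Rule 2.** Freeze every live $e$ with $p_e\le W_e$.

**Rule 3.** Simultaneously freeze all live $e$ with $\sum_fV_f\rho_{ef}^2>\beta$.

To describe a step, we give functions on sets the inner product $\langle g,g'\rangle=\sum_Sx_Sg(S)g'(S)$. Let $\chi_e$ be the indicator of the sets containing $e$. Then $\|\chi_e\|=1$ and $\langle\chi_e,\chi_f\rangle=\rho_{ef}$. Define the operators
$$Mg=\sum_eV_e\langle\chi_e,g\rangle\chi_e,\qquad F=BM(I+BM)^{-1}.$$
We write $F_{ST}$ for the symmetric kernel of $F$, so that $(Fg)(S)=\sum_Tx_TF_{ST}\,g(T)$.

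The kernel of $M$ is $M_{ST}=V(S\cap T)$, and $\sum_Tx_TM_{ST}=V(S)\le2$. So the eigenvalues of the positive semidefinite operator $M$ lie in $[0,2]$, and those of $F$ lie in $[0,1]$. For every element, live or frozen, put
$$\xi_e=F\chi_e,\qquad \ell_e=\langle\chi_e,\xi_e\rangle,\qquad\text{so that}\quad \|\xi_e\|^2\le\ell_e\le1.$$

**One step.** Sample and take at most one set, choosing $T$ with probability $hx_T$.

- If $T$ is chosen, subtract $F_{ST}$ from each $\delta_S$, and put $m_e=(1-\chi_e(T))\exp(\xi_e(T))$. If nothing is chosen, put $m_e=1$.
- In either case, add $h\sum_Tx_TF_{ST}$ to each $\delta_S$ and decrease $\sigma$ by $h$.
- Multiply the weight of each live $e$ by $m_e/\mathbb Em_e$, where the expectation is over this step only.

Let $\Gamma=\sum_eV_e\ell_e$ at a given step. In terms of the eigenvalues $\lambda$ of $M$, we have $\Gamma=\operatorname{tr}(FM)=\sum B\lambda^2/(1+B\lambda)$. Comparing eigenvalues one at a time gives
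$$\operatorname{tr}M^2\le3\Gamma,\qquad \operatorname{tr}F^2\le B\Gamma,\qquad \operatorname{tr}\bigl[((I-F)M(I-F))^2\bigr]\le\Gamma/B.\tag{5}$$

**Lemma 4.4**

*(a) At every step, $|\xi_e(T)|\le\varepsilon$ for all $e$ and $T$.*

*(b) Each $W_e$ and each $\delta_S$ is a martingale, and each $p_e$ is a supermartingale. After the rules are applied, every live element satisfies $W_e<p_e\le dW_e$.*

*(c) We have $\mathbb E\sum_{\rm steps}h\Gamma=O(K\ln d)$. At the end of the phase, $\mathbb E\sum_Sx_S\delta_S^2=O(BK\ln d)$.*

*Proof:* (a) Rules 1 and 3 and the Cauchy–Schwarz inequality give $\sum_{f\in T}V_f\rho_{ef}\le\sqrt{2\beta}$ for every live $e$. Hence
$$\|M_{\cdot T}\|^2=\sum_{e,f\in T}V_eV_f\rho_{ef}\le2\sqrt{2\beta}.$$
Since $F_{\cdot T}=B(I+BM)^{-1}M_{\cdot T}$, every element $e$ satisfies
$$|\xi_e(T)|=|\langle\chi_e,F_{\cdot T}\rangle|\le2B\beta^{1/4}\le\varepsilon.$$

(b) The claims for $W_e$ and $\delta_S$ hold by construction. A step multiplies $p_e$ by $\kappa_em_e/\mathbb Em_e$, where
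$$\kappa_e=\mathbb Em_e\cdot\exp\Bigl(h-h\sum_Tx_T\xi_e(T)\Bigr).$$
By (a),
$$\mathbb Em_e\le1-h+h\sum_{T\not\ni e}x_T\bigl(\xi_e(T)+\tfrac23\xi_e(T)^2\bigr).$$
It follows that $\ln\kappa_e\le h(-\ell_e+\frac23\|\xi_e\|^2)\le-h\ell_e/3$. So $p_e$ is a supermartingale.

While $e$ is live and in no sampled set, the ratio $p_e/W_e$ starts at $d$ and is multiplied by $\kappa_e\le1$ at each step. If a set containing a live $e$ is sampled, then $p_e=W_e=0$ and $e$ is frozen. Together with Rule 2, this gives the last claim.

(c) By the same reasoning, the sum of $h\ell_e$ over the steps at which $e$ is live is at most $3\ln d+1$. Since $W_e$ is a martingale, we may replace its current value by its final value in each term of $\mathbb E\sum_{\rm steps}hV_e\ell_e$. The expected final total weight is $K$, so the first bound follows.

A step increases the expectation of $\sum_Sx_S\delta_S^2$ by at most $h\operatorname{tr}F^2$. The second bound now follows from (5). □

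The purpose of the corrections is that products of weights are nearly martingales too. Put $\psi_e=\chi_e-\xi_e$ and $v_e=\chi_e+|\xi_e|$, and define
$$c_{ef}=|\langle\psi_e,\psi_f\rangle|+20w\varepsilon\langle v_e,v_f\rangle,\qquad \nu_S=\sum_{e,f\in S}V_eV_fc_{ef}.$$

**Lemma 4.5** *Let $e_1,\dots,e_k$ be live elements, not necessarily distinct, with $k\le w$. In one step,*
$$\mathbb E\prod_i\frac{m_{e_i}}{\mathbb Em_{e_i}}\le1+h\sum_{i<j}c_{e_ie_j}+O(h^2w^2K^2).\tag{6}$$
*Over the whole phase,*
$$\mathbb E\sum_{\rm steps}h\sum_Sx_S\nu_S=O\bigl(K/(w^5d)\bigr).\tag{7}$$

*Proof:* Fix $T$, and let $u_i$ be the value of $m_{e_i}-1$ when $T$ is chosen. Put
$$D_T=\prod_i(1+u_i)-1-\sum_iu_i.$$
Expanding in $h$ shows that the left side of (6) is $1+h\sum_Tx_TD_T+O(h^2w^2K^2)$.

Suppose that $r$ of the entries lie in $T$. These have $u_i=-1$. Let $a\le2w\varepsilon\le\frac12$ be the sum of $|u_i|$ over the other entries. We claim that
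$$D_T-\sum_{i<j}u_iu_j\le2a\sum_{i<j}|u_iu_j|.$$
If $r=0$, the left side consists of the terms of degree at least three in the product. Their sum is at most $(a+a^2+\cdots)\sum_{i<j}|u_iu_j|$.

If $r\ge1$, the product vanishes, and the left side is at most
$$r-1-\binom r2+(r-1)a+a^2\le a(r-1+a).$$
Also $\sum_{i<j}|u_iu_j|\ge\binom r2+ra\ge r-1+a$. This proves the claim.

By Lemma 4.4(a), $|u_i+\psi_{e_i}(T)|\le\varepsilon v_{e_i}(T)$. We also have $|\psi_{e_i}(T)|\le v_{e_i}(T)$, and hence $|u_i|\le2v_{e_i}(T)$. Therefore
$$D_T\le\sum_{i<j}\bigl(\psi_{e_i}(T)\psi_{e_j}(T)+20w\varepsilon\,v_{e_i}(T)v_{e_j}(T)\bigr).$$
Multiplying by $x_T$ and summing over $T$ gives (6).

For (7), the Cauchy–Schwarz inequality and (5) give
$$\sum_{e,f}V_eV_f\rho_{ef}|\langle\psi_e,\psi_f\rangle|\le\sqrt{\operatorname{tr}M^2\cdot\operatorname{tr}\bigl[((I-F)M(I-F))^2\bigr]}\le2\Gamma/\sqrt B.$$
Using $V(S)\le2$ and $x(e)=1$, we also get
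$$\sum_Sx_S\Bigl\|\sum_{e\in S}V_ev_e\Bigr\|^2\le2\operatorname{tr}M^2+4\sum_eV_e\|\xi_e\|^2\le10\Gamma.$$
Thus $\sum_Sx_S\nu_S\le(2/\sqrt B+200w\varepsilon)\Gamma=O(\Gamma/w^6)$. Now apply Lemma 4.4(c) and $d\ln d\le w$. □

Summed over all steps, the error term in (6) is $O(thw^2K^2)=O(t^{-6})$. This is smaller than $w^{-6}$, so we absorb it into (7) below.

We can now show that unpredictability survives this phase. Call a set *regular* if $|W(S)-1|\le\zeta$ has held at all times so far. Here $W(S)$ includes the frozen elements. Let $\bar x$ be $x$ restricted to the regular sets. For $\bar x(A)>0$, define
$$q_A(f)=\frac{\bar x(A,f)}{\bar x(A)},\qquad \varphi(A,f)=\min\Bigl\{1,\ \frac{q_A(f)+\sum_{e\in A}\rho_{ef}}{\eta}\Bigr\}.$$
For $1\le i<w$, put
$$\Phi_i=\sum_{|A|=i}\sum_f\bar x(A,f)\,W^AW_f\,\varphi(A,f).$$

**Lemma 4.6** *At the end of the second phase, $\mathbb E[K-|\bar x|]$ and every $\mathbb E\Phi_i$ are $O(K/(wd))$.*

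*Proof:* By (4), the sets of initial weight below $1-\zeta/2$ have mass at most $2\theta K/\zeta$. Any other set stays regular unless the martingale $W(S)$ moves by $\zeta/2$. By (6) with $k=2$, its conditional variance in one step is at most $h\nu_S$, apart from the error term. Kolmogorov's maximal inequality and (7) give
$$\mathbb E[K-|\bar x|]=O\bigl(\theta K/\zeta+\zeta^{-2}K/(w^5d)\bigr)=O(K/(wd)).$$

To bound $\Phi_i$, we begin with all sets and remove each one when it ceases to be regular. There are three contributions.

*The initial value.* Lemma 4.3 bounds the contribution of the terms $q_A(f)$. Its case $i=1$ bounds that of each term $\rho_{ef}$, up to a factor of 2. So initially $\Phi_i=O(w\theta K/\eta)=O(K/w^2)$.

*Changes of weights.* While the weights change, the coefficients $\varphi(A,f)\in[0,1]$ are fixed. Apply (6) to the live entries of each tuple in each regular set $S$. Since $W(S)^{i-1}\le2$, the expected increase of $\Phi_i$ in a step is at most $2hw^2\sum_Sx_S\nu_S$, apart from the error term. By (7), the total is $O(K/(w^3d))$.

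*Removals.* Suppose that some removals replace $\bar x$ by $\bar x'$. If $\bar x'(A)>0$, put $r_A=\bar x(A)/\bar x'(A)$. Each $q_A(f)$ grows by a factor of at most $r_A$, so $\varphi(A,f)$ grows by at most $r_A-1$. Also $\sum_f\bar x'(A,f)W_f\le2\bar x'(A)$. Hence $\Phi_i$ grows by at most
$$2\sum_AW^A\bigl(\bar x(A)-\bar x'(A)\bigr)=2\sum_{S\text{ removed}}x_SW(S)^i.$$
A step multiplies a weight by at most $1+2\varepsilon$, so $W(S)\le1+2\zeta$ when $S$ is removed. The increase is therefore at most four times the removed mass, which we have already bounded. □

### 4.3 Covering the Last Elements

The third phase has two steps.

**Step 1.** For each set $S$, draw independent Poisson variables $k_S$ and $k'_S$, with means $sx_S$ and $x_S\max\{s+\delta_S,0\}$. Take $S$ if either is positive.

**Step 2.** Finish with the greedy algorithm.

Let $X_S$ be the sum of the two means. Since $s+\delta+\delta^2/(4s)\ge0$ for every real $\delta$,
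$$x_S(2s+\delta_S)\le X_S\le x_S\bigl(2s+\delta_S+\delta_S^2/(4s)\bigr).\tag{8}$$
By Lemma 4.4,
$$\mathbb E\sum_SX_S\le2sK+K.\tag{9}$$

A *survivor* is an element of $U$ that lies in none of the copies taken in the second phase or in Step 1. Every element that is actually uncovered is a survivor. Given the outcome of the second phase, (8) shows that $e$ survives with probability at most $p_e$. So the expected number of survivors is at most $dK$.

Call a class of elements *cheap* if there is a random vector $y$, with $\mathbb E|y|=O(K/\ln w)$, that covers all but an expected $O(K)$ of the survivors in the class. We divide the survivors into four cheap classes. The vectors $y$ appear only in the analysis and are never computed.

Elements frozen by Rule 1 do not survive. An element frozen by Rule 2 has $p_e\le W_e$ at that moment. By Lemma 4.4(b), at most $K$ such elements survive in expectation, so this class is cheap.

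Call an element *tame* if it is live at the end of the second phase and $\sum_{S\ni e}x_S\delta_S^2\le s$. The expected number of survivors that are live but not tame is at most
$$\frac ds\,\mathbb E\sum_Sx_S\delta_S^2V(S)=O(dBK\ln d/s)=O(K).$$
So this class is cheap as well. Two classes remain.

**Lemma 4.7** *The elements frozen by Rule 3 form a cheap class.*

*Proof:* Fix the outcome of the second phase. Rule 3 was applied at most $3t^{11}$ times. For each application, with $V$ as it was just before that application, and for each set $S$, define
$$Y_S=\sum_Tk_TV(S\cap T).$$
This variable has mean $sV(S)$ and variance at most $4s$. We say that this test *fires* if $Y_S\le sV(S)-s\beta/4$. By (1), it fires with probability at most $\exp(-s\beta^2/128)=\exp(-w^2/128)$.

Put $y_S=8x_S/\beta$ if any test for $S$ fires, and $y_S=0$ otherwise. A union bound gives $\mathbb E|y|\le K/w$.

Let $e$ be frozen by a given application, and put $a_S=\sum_{T\ni e}x_TV(S\cap T)\le2$. Then
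$$\sum_{S\ni e}x_Sa_S=\sum_fV_f\rho_{ef}^2>\beta.$$
So the sets $S\ni e$ with $a_S\ge\beta/2$ have mass at least $\beta/4$.

Conditioning on the survival of $e$ makes $k_T=0$ for all $T\ni e$, and leaves the other $k_T$ unchanged. This lowers the mean of $Y_S$ by $sa_S$. By Chebyshev's inequality, the test for each of the sets above then fails to fire with probability at most $64/w^2$. By Markov's inequality, tests fire for at least half of their mass, except with probability $128/w^2\le1/d$. In that case $y$ covers $e$. Since at most $dK$ elements survive in expectation, the lemma follows. □

**Lemma 4.8** *The tame elements form a cheap class.*

*Proof:* Fix the outcome of the second phase. Let $L$ be the set of tame elements, and $R\subseteq L$ the set of those that survive. Put $\hat p_e=\Pr[e\in R]$. For $e,f\in L$, tameness, (8), Lemma 4.4(b) and the Cauchy–Schwarz inequality give
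$$W_e/2\le\hat p_e\le dW_e,\qquad \sum_{S\ni e}X_S\le3s,\qquad \sum_{S\ni e,f}X_S\le3s\sqrt{\rho_{ef}}.\tag{10}$$

*Revealing the sample.* Write each $k_S+k'_S$ as a sum of independent Poisson variables of mean at most $1/2$. We call these the *slices* of $S$, and we examine all slices in a fixed order. Let $P_f$ be the probability that $f\in R$, given what has been revealed so far. We *skip* a slice of $S$ if $\sum_{f\in S\cap L}P_f>\Lambda$ when its turn comes. Otherwise we reveal whether it is zero.

Let $\mathcal H$ be the final record of this process. Given $\mathcal H$, the skipped slices are independent and have their original distributions.

For each skipped slice of $S$, add its mean to $y_S$. Each $P_f$ is a martingale, and $\sum_{f\in S\cap L}\hat p_f\le2d$. So a slice is skipped with probability at most $2d/\Lambda$. By (9), the expected mass added, averaged also over the second phase, is at most $6dsK/\Lambda=O(K/\ln w)$.

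If $e\in R$ is not yet covered by $y$, its skipped slices have total mean less than 1. In that case
$$\Pr[e\in R\mid\mathcal H]\ge1/3.\tag{11}$$

*Planting one element.* For a tuple $A$, let $\Pr_A$ denote probability conditioned on the survival of all entries of $A$ that lie in $L$. The conditioning makes the slices containing these entries zero, and leaves the other slices unchanged.

Suppose that $|A|<w$ and $\bar x(A)>0$. Call $f$ *good for $A$* if $\varphi(A,f)<1$. Then $q_A(f)<\eta$, and $\rho_{ef}<\eta$ for all $e\in A$. In particular, $f$ is not an entry of $A$. Define
$$Z_A(\mathcal H)=\sum_{f\text{ good for }A}W_f\,q_A(f)\,\frac{\Pr_{(A,f)}[\mathcal H]}{\Pr_A[\mathcal H]}.$$
We show that under $\Pr_A$ this variable rarely falls much below 1.

The sum $\sum_fW_fq_A(f)$ over all $f$ is an average of weights of regular sets. It therefore lies in $[1-\zeta,1+\zeta]$, and
$$\mathbb E_AZ_A\ge1-\zeta-\sum_fW_fq_A(f)\varphi(A,f).$$

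For $f\notin L$, the ratio in $Z_A$ equals 1. For good $f\in L$, Bayes' rule shows that its term equals $\alpha_f\Pr_A[f\in R\mid\mathcal H]$, where
$$\alpha_f=\frac{W_fq_A(f)}{\Pr_A[f\in R]}\le\frac{W_f\,\eta}{\hat p_f}\le2\eta.$$

Let $P_f^A$ be the analogue of $P_f$ under $\Pr_A$. By (10), the slices containing both a good $f\in L$ and a tame entry of $A$ have total mean at most $3sw\sqrt\eta<\ln2$. Hence $P_f^A\le2P_f$ at all times.

Now follow the $\Pr_A$-martingale $\sum_f\alpha_fP_f^A$, where $f$ ranges over the good elements of $L$. A skipped slice does not change it, and neither does a slice forced to be zero. For any other slice, belonging to $S$ and with mean $a$, the two outcomes give values that differ by
$$D=\exp(a)\sum_{f\in S}\alpha_fP_f^A\le8\eta\Lambda.$$
The conditional variance of this increment is at most $aD^2\le16\eta\Lambda\,a\sum_{f\in S}\alpha_fP_f^A$. Taking expectations, summing over slices and using (10), we get
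$$\operatorname{Var}_AZ_A\le16\eta\Lambda\cdot3s\sum_fW_fq_A(f)\le96\,\eta\Lambda s=96/w^4.$$
With $z^+=\max\{z,0\}$, it follows that
$$\mathbb E_A(1-Z_A)^+\le11/w^2+\sum_fW_fq_A(f)\varphi(A,f).\tag{12}$$

*Planting $w$ elements.* Call a tuple $A$ with $\bar x(A)>0$ *good* if every entry after the first is good for the entries preceding it. Define
$$\mu_i(e,\mathcal H)=\sum_{A}\bar x(A)\,W^A\Pr\nolimits_A[\mathcal H],$$
where the sum is over the good $i$-tuples that start with $e$. Then $\mu_1(e,\mathcal H)=\bar x(e)W_e\Pr_e[\mathcal H]$. Moreover, $\mu_{i+1}$ is obtained from $\mu_i$ by multiplying the term of each $A$ by $Z_A(\mathcal H)$.

For every $i\le w$ we have $\sum_{|A|=i}\bar x(A)W^A\le K(1+\zeta)^i\le2K$. Applying (12) for $i=1,\dots,w-1$ therefore gives
$$\mathcal D:=\sum_{e,\mathcal H}\bigl(W_e\Pr\nolimits_e[\mathcal H]-\mu_w(e,\mathcal H)\bigr)^+\le\sum_eW_e(1-\bar x(e))+\frac{22K}w+\sum_{i<w}\Phi_i.$$
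The first sum on the right is at most $W(U)-(1-\zeta)|\bar x|$, and $\mathbb EW(U)=K$. Averaging over the second phase, Lemma 4.6 gives $\mathbb E\mathcal D=O(K/d)$.

*The fractional cover.* For every $w$-tuple $A$ with distinct entries and $\bar x(A)>0$, choose a set containing $A$. Add to its coordinate of $y$ the amount
$$\frac{6d}{w}\,\bar x(A)\,W^A\,\frac{\Pr_A[\mathcal H]}{\Pr[\mathcal H]}.$$
The expected mass added is at most $12dK/w=O(K/\ln w)$.

This amount does not depend on the order of the entries of $A$, and good tuples have distinct entries. An element can occupy any of the $w$ positions, so
$$y(e)\ge6d\,\mu_w(e,\mathcal H)/\Pr[\mathcal H].$$

Suppose that $e\in R$ is not covered by the skipped slices, and that $\mu_w(e,\mathcal H)\ge\frac12W_e\Pr_e[\mathcal H]$. By (10) and (11),
$$y(e)\ge3dW_e\,\frac{\Pr[e\in R\mid\mathcal H]}{\hat p_e}\ge1.$$
The expected number of $e\in R$ with $\mu_w(e,\mathcal H)<\frac12W_e\Pr_e[\mathcal H]$ is the sum of $\hat p_e\Pr_e[\mathcal H]$ over the pairs $(e,\mathcal H)$ with this property. Since $\hat p_e\le dW_e$, that sum is at most $2d\,\mathcal D$, whose expectation is $O(K)$. □

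### 4.4 The Size of the Cover

*Proof of Theorem 4.1:* It remains to prove (2) when the first phase produces $x$. Failures in Lemma 4.2 add only $o(1)$ to the expected size. The sets taken are as follows.

- The first phase takes at most $K\ln(n/|U|)$ sets.
- The second phase samples $K(\tau-2s)$ sets in expectation.
- Each use of Rule 1 freezes weight more than 2, and the expected final weight is $K$. So this rule takes at most $K/2$ sets in expectation.
- Step 1 of the third phase takes at most $2sK+K$ sets in expectation, by (9).
- For Step 2, let $y$ be the sum of the vectors for the four cheap classes, and apply Lemma 1.2 with $a=d$. The expected number of sets is at most $O(K/\ln w)\cdot\ln d+1+O(K)+dK/d=O(K)$.

Since $\tau=\ln(|U|/(Kd))$, these add up to (2). □

**Implementation Issues:** The first phase has at most $n$ rounds, and each solves at most $J+n^2\le n+n^2$ linear programs of polynomial size. The second phase has at most $2t^{11}$ steps, and each inverts one matrix of polynomial size. We have described the algorithm with exact exponentials. Computing them, and the sampling probabilities, to polynomially many bits adds only exponentially small errors to the estimates for each step. Tuples, regular sets and slices are used only in the analysis.

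**Corollary 4.9** *Unweighted set cover on $n$ elements has a randomized polynomial time algorithm with approximation factor $\ln n-1.001\ln\ln n+O(1)$.*

*Proof:* Run the algorithm of Theorem 4.1 for every $K\le(\ln n)^{1.3}$, run the greedy algorithm, and keep the smallest cover. If the optimum $K^*$ is at most $(\ln n)^{1.3}$, Theorem 4.1 gives the bound in expectation, and repetition gives it with high probability. Otherwise Lemma 1.2 with $a=n/K^*$ bounds the greedy ratio by $\ln n-1.3\ln\ln n+2$. □

**Remark:** The value $0.001$ comes from the polynomial gaps between our parameters. We do not know the largest coefficient of $\ln\ln n$ that can be attained in polynomial time.
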